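\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Ak}{\mathcal{A}_k}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
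\newcommand{\inner}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks[1]
\title{The Optimal Approximation Factor for Agnostic Learning\\by Positive ReLU Networks Is Nearly Linear in the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how well a polynomial-time learner that outputs a positive ReLU network can compete with the best positive network of width $k$, under Gaussian inputs and arbitrary labels of bounded second moment. We give an algorithm whose risk exceeds the noise variance by at most $O(k\log^8(ek))$ times the optimal approximation error, plus $\eps$. Its output has $2k+o(k)$ units, and its sample size is nearly linear in the dimension. The best previous guarantee had factor $O(k^3\log^{9/2}(2k/\eps))$ and output width $O(k\log(2/\eps))$. We also prove a matching lower bound for positive outputs of any width. A factor $k^{1-\gamma}$ is NP-hard for every $\gamma>0$, and a factor $k/\log^{C}k$, for a suitable constant $C$, would contradict the randomized exponential time hypothesis. The algorithm compresses high-degree Hermite moments in a space shared by all candidate directions, and recovers the hidden directions in a weighted $\ell_2$ sense with only a polylogarithmic loss. The lower bound hides a satisfying assignment in a network whose low-degree part can be computed without knowing the assignment.
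\end{abstract}

\section{Introduction}

A positive ReLU network is a nonnegative combination of bias-free ReLU units. Under Gaussian inputs, such networks can now be learned in time polynomial in the dimension, the width, and the inverse accuracy~\cite{zheng,ddwz}. When the labels follow no network exactly, one would still like to return a positive network, and to have it compete with the best one of width $k$. Such an output is convex and nonnegative, and it exhibits its hidden directions. Zheng~\cite[Theorem~2.1]{zheng} gave a polynomial-time algorithm for this task. It loses a factor $O(k^3\log^{9/2}(2k/\eps))$ in the approximation error and uses $O(k\log(2/\eps))$ units.

We show that the right factor is $k$, up to powers of $\log k$. Our algorithm attains $O(k\log^8(ek))$ with at most $3k$ units, and neither bound depends on $\eps$. Under standard complexity assumptions, no learner with positive outputs does substantially better, however many units it uses.

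The algorithm is analyzed through the quantity $\sum_i a_i^2D_i^3$. Here $a_i$ are the weights of the best network, and $D_i$ is the distance of its $i$th direction from a list of candidates. We bring this quantity within a polylogarithmic factor of the approximation error. Different angular scales use different Hermite degrees, so their errors are orthogonal. At a given degree all candidates share one spectral truncation, so an error visible from many candidates is paid for once. A test that vanishes away from the hidden directions then shortens the list to $k+o(k)$ candidates. The factor $k$ enters the risk through a single Cauchy--Schwarz inequality in the final fit.

The lower bound explains why this last loss cannot be avoided. Every positive network of total weight one is within squared distance $O(1/k)$ of a network of width $k$. We build a very wide network whose directions encode solutions of a formula. Its low-degree part can be computed from the formula alone, and its high-degree part is negligible. A learner with a sublinear factor would approximate this network well, and positivity would force one of its own directions to encode a solution.

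\paragraph{Relation to prior work.}
The earlier learners for positive networks in~\cite{dkkz,dk20,dk25} take superpolynomial time in $k$ or in $1/\eps$. The polynomial-time learner of~\cite{ddwz} treats exact labels and independent noise. Liu and Yan~\cite{liuyan} allow a few negative weights, with exact labels. To our knowledge, \cite{zheng} contains the only previous fully polynomial agnostic guarantee with positive outputs. For one ReLU, constant factors are achievable~\cite{dgkks,guo}, while factor one is hard under average-case or cryptographic assumptions~\cite{gkk,dkr}.

We use the implicit moments of Diakonikolas and Kane~\cite{dk25}. From~\cite{zheng} we take ordered tensor trains, sequential Gaussian contractions, the cubic tangent estimate, and the idea of penalizing the conversion from a gated model to a ReLU network; see also~\cite{mishkin}. Reading an eigenvector at every contraction is due to Liu and Yan~\cite{liuyan}, who use it for overlap close to one. Cao, Qi and Wang~\cite{cqw} use a Cauchy--Schwarz argument to decode high tensor powers from a small overlap. Lemma~\ref{lem:decoder} combines these two ideas with a chain rule for the Hellinger affinity, and its accuracy does not depend on the dimension. Hermite tests for pruning appear in~\cite{ddwz}. Our greedy order follows Mettu and Plaxton~\cite{mettu}, and the Bernstein estimate in Lemma~\ref{lem:transfer} adapts one of Nacu and Peres~\cite{nacu}.

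Encoding a witness so that small views can be simulated is the idea behind zero-knowledge PCPs and private circuits~\cite{kpt,isw}. It has been used to prove hardness of a quantum marginal problem~\cite{broadbent}. Hardness results for matching prescribed moments appear in~\cite{kurkin,crognaletti}. We give a short self-contained encoding based on Tseitin's parity constraints~\cite{tseitin}.

\section{Models and main results}

Let $X\sim\N(0,I_d)$ and $\relu(z)=\max\{z,0\}$. A \emph{positive network} is a function
\[
 f_\nu(x)=\int\relu(u^\top x)\,d\nu(u),
\]
where $\nu$ is a finitely supported nonnegative measure on the unit sphere. Its \emph{width} is the size of the support, and its \emph{weight} is the total mass. Let $\Fk$ be the class of positive networks of width at most $k$ and weight at most one.

The learner receives independent copies of $(X,Y)$, where $\E Y^2<\infty$. Following~\cite{zheng}, put
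\[
 g(X)=\E[Y\mid X],\qquad \mathcal V=\E(Y-g(X))^2,\qquad
 \Ak=\min_{f\in\Fk}\norm{g-f}_2^2 .
\]
The minimum exists by compactness. The risk of $H$ is $\mathcal R(H)=\E(Y-H(X))^2=\mathcal V+\norm{g-H}_2^2$. We write
\[
 \ell=\log(ek)\geq1 .
\]

\begin{theorem}[Agnostic learning with a nearly linear factor]
\label{thm:upper}
Let $B\geq1$ be a given bound on $\E Y^2$, and let $0<\eps\leq1$ and $0<\delta<1$. A randomized algorithm always returns a positive network $H$ of weight at most one and width at most $2k+k/\ell^5$. With probability at least $1-\delta$,
\[
 \mathcal R(H)\leq\mathcal V+Ck\ell^8\,\Ak+\eps .
\]
The algorithm draws $d\log(2d)\poly(k,B,\eps^{-1})\log(2/\delta)$ samples, and its number of operations is $\poly(d,k,B,\eps^{-1},\log(2/\delta))$.
\end{theorem}

For the converse, a \emph{positive learner with factor $\alpha\geq1$} is an algorithm with the following guarantee whenever $\E Y^2\leq1$. It runs in time $\poly(d,k,\eps^{-1})$, and with probability at least $2/3$ it lists the units of a positive network $H$ with $\mathcal R(H)\leq\mathcal V+\alpha\Ak+\eps$. The width and weight of $H$ are unrestricted, and $\alpha$ may depend on $k,d,\eps$.

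\begin{theorem}[Hardness of smaller factors]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that some positive learner has factor at most $b\,k^{1-\gamma}(d/\eps)^b$, for constants $0<\gamma<1$ and $b\geq1$. Then 3SAT has a randomized polynomial-time algorithm.
\item[(b)] There is a universal constant $b_0$ with the following property. If some positive learner has factor at most $k/\log^{b_0}k$ for all large $k$, then 3SAT on $N$ variables has a randomized algorithm running in time $2^{O(N^{2/3})}$.
\end{enumerate}
Both statements hold even if the learner is only required to work when $Y=g(X)$.
\end{theorem}

The main step toward Theorem~\ref{thm:upper} is a recovery guarantee in which no power of $k$ is lost. For unit vectors, let
\[
 D(u,w)=\sqrt{1-(u^\top w)^2}=\norm{uu^\top-ww^\top}_{\op}.
\]
This is a metric on lines. For a finite set $W$, let $D(u,W)=\min_{w\in W}D(u,w)$, with $D(u,\emptyset)=1$.

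\begin{theorem}[Weighted direction recovery]
\label{thm:directions}
Let $B\geq1$ be a given bound on $\E Y^2$, and let $0<\eta<1/2$. There is an algorithm that always returns a set $Z$ of at most $k+k/(2\ell^5)$ unit vectors, with the following property. For every fixed $f=\sum_{i\leq k}a_i\relu(u_i^\top x)\in\Fk$, with probability at least $0.95$,
\[
 \sum_i a_i^2D(u_i,Z)^3\leq C\ell^8\bigl(\norm{g-f}_2+\eta\bigr)^2 .
\]
It uses $d\log(2d)\poly(k,B,\eta^{-1})$ samples and $\poly(d,k,B,\eta^{-1})$ operations.
\end{theorem}

\paragraph{Computational model.}
Our algorithms use the real-arithmetic model of~\cite{zheng}, which includes square roots, Gaussian sampling, and symmetric eigendecomposition. Each estimate uses fresh samples. The reduction in Theorem~\ref{thm:lower} runs in the same model as the learner. When the learner is a Turing machine that reads its examples to polynomially many bits, the two conclusions are $\mathsf{NP}=\mathsf{RP}$ and the failure of the randomized exponential time hypothesis~\cite{eth}.

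\paragraph{Notation.}
The letters $C,c$ denote universal constants. For functions, $\norm{\cdot}_p$ is the $L^p$ norm; tensors carry the Frobenius inner product. In Sections~\ref{sec:moments}--\ref{sec:learning} we fix $\eta$ and a comparator $f=f_\mu\in\Fk$, where $\mu=\sum_i a_i\delta_{u_i}$. We call the $u_i$ \emph{atoms} and set
\[
 \zeta=\norm{g-f}_2+\eta,\qquad
 \Phi(W)=\Bigl(\sum_i a_i^2D(u_i,W)^3\Bigr)^{1/2}.
\]
The algorithms do not know $\zeta$. The symbol $\PP$ stands for a fixed polynomial in $k,B,\eta^{-1}$, which may differ between occurrences and never involves $d$. In a hypothesis, any such polynomial may be prescribed. A procedure is \emph{efficient} if it uses $d\log(2d)\PP$ samples and $\poly(d)\PP$ operations.

\section{High-degree moments near a list of directions}
\label{sec:moments}

\subsection{Moment operators and lifts}

Let $\mathsf H_q$ be the Hermite tensor of order $q$, so that $\mathsf H_q(x)=\E(x+\ii X')^{\otimes q}$ for a standard Gaussian vector $X'$. The coefficients $\widehat\phi_q=\E[\phi(X)\mathsf H_q(X)]/\sqrt{q!}$ of a function $\phi$ satisfy $\sum_q\norm{\widehat\phi_q}_{\Frob}^2=\norm{\phi}_2^2$. For a unit vector $u$, the coefficients of $\relu(u^\top x)$ are $c_qu^{\otimes q}$. Here $c_0=1/\sqrt{2\pi}$, $\sum_qc_q^2=1/2$, and $|c_{2t}|\asymp t^{-5/4}$ for $t\geq1$; see~\cite[Section~3.1]{zheng}.

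Let $M_t[\phi]$ be the tensor $\widehat\phi_{2t}/c_{2t}$, viewed as a symmetric operator on $(\R^d)^{\otimes t}$. Then
\begin{equation}
 M_t[f_\nu]=\int u^{\otimes t}(u^{\otimes t})^\top d\nu(u),
 \qquad
 \sum_{t\geq1}t^{-5/2}\norm{M_t[\phi]}_{\Frob}^2\leq C\norm{\phi}_2^2 .
 \label{eq:parseval}
\end{equation}

For a unit vector $w$ and $0\leq s\leq t$, define the \emph{lift} $\iota_{w,s,t}:(w^\perp)^{\otimes s}\to(\R^d)^{\otimes t}$ as follows. Place the given tensor, in order, in $s$ of the $t$ slots, and fill the other slots with $w$. Sum over all choices of slots and divide by $\binom ts^{1/2}$. The summands are orthogonal, so the lift is an isometry. If $u=\sqrt{1-r^2}\,w+rv$ with $v$ a unit vector in $w^\perp$, then
\begin{equation}
 \iota_{w,s,t}^\top u^{\otimes t}=\sqrt{p_{s,t}(r)}\,v^{\otimes s},
 \qquad p_{s,t}(r)=\binom ts r^{2s}(1-r^2)^{t-s}.
 \label{eq:lift}
\end{equation}

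We store tensors as tensor trains~\cite{oseledets}: the entry indexed by $(i_1,\ldots,i_t)$ is a product $G_1(i_1)\cdots G_t(i_t)$ of stored matrices. Linear combinations, inner products, and contractions of slots can be computed in time polynomial in the stored size.

\subsection{Estimation from labels with two moments}

Given a nonempty finite set $W$ of unit vectors, put $R^2=2\log(2|W|^2/\eta^4)$. Let $\chi_W(x)$ be the indicator that, for all $w,w'\in W$, the projection of $x$ onto the span of $w,w'$ has norm at most $R$. Then $\Pr[\chi_W(X)=0]\leq|W|^2e^{-R^2/2}=\eta^4/2$. Since $\norm f_4^4\leq3/2$, we get $\norm{f(1-\chi_W)}_2\leq\eta$, and hence $\norm{g\chi_W-f}_2\leq\zeta$. By~\eqref{eq:parseval},
\begin{equation}
 M_t[g\chi_W]=M_t[f]+E_t,\qquad
 \sum_{t\geq1}t^{-5/2}\norm{E_t}_{\Frob}^2\leq C\zeta^2 .
 \label{eq:budget}
\end{equation}
The operators $E_t$ always refer to the current list $W$.

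Let $\bar Y$ be $Y$ clipped to $[-K,K]$. Since $\E|Y-\bar Y|^{4/3}\leq BK^{-2/3}$, every random variable $\Psi$ satisfies
\begin{equation}
 |\E[(Y-\bar Y)\Psi]|\leq B^{3/4}K^{-1/2}\norm{\Psi}_4 .
 \label{eq:clip}
\end{equation}

\begin{lemma}[Estimation of lifted moments]
\label{lem:estimate}
Let $|W|\leq\PP$, $1\leq t\leq\PP$, and $0\leq s\leq\min\{t,C\ell\}$. For each $w\in W$, let $A_w$ have at most $d\PP$ orthonormal columns in the range of $\iota_{w,s,t}$, stored as tensor trains of size $\poly(d)\PP$. Let $A$ be the concatenation of the $A_w$. Then $A^\top M_t[g\chi_W]A$ can be estimated efficiently by a symmetric matrix, with operator-norm error $1/\PP$ and failure probability $1/\PP$.
\end{lemma}

\begin{proof}
It suffices to estimate each block $A_w^\top M_t[g\chi_W]A_{w'}$ and then symmetrize. For a homogeneous polynomial $P=\sum_\alpha P_\alpha x^\alpha$ of degree $q$, let $\norm P_*^2=\sum_\alpha\alpha!P_\alpha^2$. This is $q!$ times the squared norm of its symmetric coefficient tensor. It is therefore rotation invariant, and $\norm{P^2}_*^2\leq\binom{2q}q\norm P_*^4$. Monomials in $X+\ii X'$ are orthogonal, which gives $\E|P(X+\ii X')|^2=2^q\norm P_*^2$. Applying this to $P^2$ yields
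\begin{equation}
 \norm{P(X+\ii X')}_4\leq2^q\norm P_* .
 \label{eq:fourth}
\end{equation}

For unit coefficient vectors $a,b$, put $p(x)=\inner{A_wa\otimes A_{w'}b}{x^{\otimes2t}}/\sqrt{(2t)!}$. Then $\norm p_*\leq1$ and
\begin{equation}
 c_{2t}\,a^\top A_w^\top M_t[g\chi_W]A_{w'}b=\E[Y\chi_W(X)\,p(X+\ii X')].
 \label{eq:query}
\end{equation}
Choose orthonormal coordinates $x=(y,z)$, where $y$ parameterizes the span of $w,w'$. Write $p=\sum_\alpha y^\alpha p_\alpha(z)/\sqrt{\alpha!}$. There are at most $(2t+1)^2$ terms. Each $p_\alpha$ is homogeneous with $\norm{p_\alpha}_*\leq1$. Its degree is at most $2s$, because $p$ is divisible by $(w^\top x)^{t-s}(w'^\top x)^{t-s}$.

Integrating out the $y$-part of $X'$ turns the right side of~\eqref{eq:query} into $\E[Y\Psi(a,b)]$, where
\[
 \Psi(a,b)=\chi_W(X)\sum_\alpha h_\alpha(X_y)\operatorname{Re}p_\alpha(X_z+\ii X'_z)
\]
and $h_\alpha$ is the orthonormal Hermite polynomial. The inequality $|h_\alpha(y)|\leq e^{\norm y^2/4}$~\cite{indritz} and~\eqref{eq:fourth} give
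\[
 \norm{\Psi(a,b)}_4\leq(2t+1)^2e^{R^2/4}4^s\leq\PP .
\]
The form $\Psi$ is bilinear. Its matrix can be computed, since the values $p_\alpha(z)$ are obtained by interpolating $y\mapsto p(y,z)$ in at most two variables.

Let $\xi=1/\PP$ be a target accuracy. By~\eqref{eq:clip}, replacing $Y$ by $\bar Y$ with a suitable $K\leq\PP$ changes the mean matrix by at most $\xi$ in operator norm. Let $N$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\bar Y\Psi$ and $\bar Y\Psi^\top$. It has size $n\leq d\PP$, and
\[
 \norm{\E N^2}_{\op}\leq nK^2\sup_{a,b}\E\Psi(a,b)^2\leq\sigma^2
\]
for a known $\sigma^2\leq d\PP$. As in~\cite{minsker}, truncate the spectrum: clip the eigenvalues of $N$ to $[-\sigma^2/\xi,\sigma^2/\xi]$. The change lies between $-\xi N^2/\sigma^2$ and $\xi N^2/\sigma^2$, so the mean moves by at most $\xi$. The second moment does not increase. By the matrix Bernstein inequality~\cite{tropp}, an average of $C\sigma^2\xi^{-2}\log(2n/\omega)$ clipped copies is within $\xi$ of its mean with probability $1-\omega$. Finally divide by $c_{2t}$, whose reciprocal has magnitude at most $\PP$.
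\end{proof}

\section{Direction recovery by shared compression}
\label{sec:recovery}

\subsection{Decoding a tensor of small overlap}

\begin{lemma}[Sequential decoding]
\label{lem:decoder}
There is a polynomial-time randomized procedure that takes a unit tensor train $\psi\in(\R^d)^{\otimes t}$ and returns $t$ unit vectors, with the following property. If $u$ is a unit vector and $\inner{\psi}{u^{\otimes t}}^2\geq\theta>0$, then with probability at least $\theta/4$ some returned vector $v$ satisfies
\[
 D(u,v)^2\leq\frac{60\log(4/\theta)}{t}.
\]
\end{lemma}

\begin{proof}
We draw $z_1,\ldots,z_t\in\R^d$ in turn. At step $j$, contract the first $j-1$ slots of $\psi$ with $z_1,\ldots,z_{j-1}$ and view the result as a $d\times d^{t-j}$ matrix $N_j$. Compute $\Sigma_j=N_jN_j^\top/\norm{N_j}_{\Frob}^2$ by tensor-train contraction, and output a leading eigenvector of $\Sigma_j$. Then draw $z_j$ with density $z^\top\Sigma_jz$ relative to the standard Gaussian. This law is a mixture, over the eigenvectors of $\Sigma_j$, of Gaussians with one coordinate replaced by a signed $\chi_3$ variable.

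In this proof $\E$ denotes integration against standard Gaussian measure. The conditional densities telescope, so the sequence has density $P=\inner{\psi}{z_1\otimes\cdots\otimes z_t}^2$. Put $Q=\prod_j(u^\top z_j)^2$. Dropping absolute values gives
\[
 \E\sqrt{PQ}\geq|\inner{\psi}{u^{\otimes t}}|\geq\sqrt\theta .
\]
Let $\rho_j=\E_z\sqrt{(z^\top\Sigma_jz)(u^\top z)^2}\in(0,1]$, a function of $z_1,\ldots,z_{j-1}$. Integrating over $z_t,z_{t-1},\ldots,z_1$ in this order shows that $\E[\sqrt{PQ}/\prod_j\rho_j]=1$. Thus the complement of the event $\mathcal G=\{\prod_j\rho_j\geq\sqrt\theta/2\}$ contributes at most $\sqrt\theta/2$ to $\E\sqrt{PQ}$. By Cauchy--Schwarz,
\[
 \sqrt\theta/2\leq\E[\sqrt{PQ}\,\mathbf1_{\mathcal G}]\leq\sqrt{\E[P\mathbf1_{\mathcal G}]}.
\]
So the procedure lands in $\mathcal G$ with probability at least $\theta/4$. On $\mathcal G$, some $j$ has $1-\rho_j\leq\log(1/\rho_j)\leq\log(4/\theta)/(2t)$.

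Fix this $j$, and write $p(z)=z^\top\Sigma_jz$ and $q(z)=(u^\top z)^2$. For a unit vector $a$ we have $\E[(a^\top z)^2p]=1+2a^\top\Sigma_ja$ and $\E[(a^\top z)^4p]\leq15$, and likewise for $q$. Factoring $p-q$ as a difference of squares gives
\[
 2|a^\top(\Sigma_j-uu^\top)a|
 \leq2\sqrt{15}\,\norm{\sqrt p-\sqrt q}_2=\sqrt{120(1-\rho_j)} .
\]
For a leading eigenvector $v$, Weyl's inequality gives $\norm{vv^\top-\Sigma_j}_{\op}\leq\norm{\Sigma_j-uu^\top}_{\op}$. Hence $D(u,v)^2\leq4\norm{\Sigma_j-uu^\top}_{\op}^2\leq120(1-\rho_j)$.
\end{proof}

\subsection{The refinement round}

Set
\[
 S=\lceil C_0\ell\rceil,\qquad t_{\max}=\lceil4S/\eta^2\rceil,\qquad \theta=\frac1{40k\sqrt S}.
\]
The universal constant $C_0$ is chosen so that $S\geq480\log(4/\theta)$ for every $k$. A round takes a nonempty list $W$ and a failure probability $\omega$. For each $w\in W$ it builds spaces $\Loc_{w,s}\subseteq(w^\perp)^{\otimes s}$, starting from $\Loc_{w,0}=\R$. For $s=1,\ldots,S$ it performs three steps.
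\begin{enumerate}
\item For each $t\in[s,t_{\max}]$, let $A_{w,s,t}$ be the restriction of $\iota_{w,s,t}$ to $\Loc_{w,s-1}\otimes w^\perp$. Concatenate these isometries over $w\in W$ into a matrix $A$. Let $U_{s,t}$ be the span of the left singular vectors of $A$ with singular value at least $\eta$.
\item For each such $t$, estimate the compression of $M_t[g\chi_W]$ to $U_{s,t}$, with operator-norm error $\eta/\sqrt k$. Let $V_{s,t}$ be spanned by the $k$ eigenvectors of the estimate with the largest absolute eigenvalues. If $\dim U_{s,t}\leq k$, take $V_{s,t}=U_{s,t}$.
\item For each $w$, put $\Loc_{w,s}=\sum_tA_{w,s,t}^\top V_{s,t}\subseteq\Loc_{w,s-1}\otimes w^\perp$.
\end{enumerate}
Finally, run the decoder $\lceil4\theta^{-1}\log(2k/\omega)\rceil$ times on each vector of an orthonormal basis of each $V_{S,t}$. The new list $W'$ consists of $W$ and all decoder outputs.

We check that the round is efficient when $|W|$ and $\omega^{-1}$ are at most $\PP$. Always $\dim\Loc_{w,s}\leq kt_{\max}$. Store an orthonormal basis of $\Loc_{w,s}$ by its coordinates in $\Loc_{w,s-1}\otimes w^\perp$. A column of $A_{w,s,t}$ is then a tensor train of polynomial size. Its internal index records the number $j$ of slots used so far together with a basis vector of $\Loc_{w,j}$, and each slot either emits $w$ or advances $j$. Thus $A^\top A$ can be computed exactly. This gives an orthonormal basis $AO$ of $U_{s,t}$ with $\norm O_{\op}\leq1/\eta$, so step~2 is a call to Lemma~\ref{lem:estimate} with accuracy $\eta^3/\sqrt k$. We make all these calls succeed together with probability $1-\omega/2$, and assume this event below.

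Write $\Pi_U$ for the orthogonal projector onto $U$, and define
\[
 \lambda_{i,s,t}=\norm{(\Pi_{U_{s,t}}-\Pi_{V_{s,t}})u_i^{\otimes t}}^2+\eta^2 .
\]
The bounds in the next lemma do not depend on the size of $W$.

\begin{lemma}[Shared compression]
\label{lem:shared}
For all $s,t,i$ and $w\in W$,
\begin{equation}
 \norm{A_{w,s,t}^\top(I-\Pi_{V_{s,t}})u_i^{\otimes t}}^2\leq2\lambda_{i,s,t}.
 \label{eq:local-loss}
\end{equation}
For every $s$,
\begin{equation}
 \sum_tt^{-5/2}\sum_ia_i^2\lambda_{i,s,t}^2\leq C\zeta^2 .
 \label{eq:total-loss}
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices $s,t$ from $A_w$, $U$ and $V$, and let $Q=\Pi_U-\Pi_V$. We have $I-\Pi_V=(I-\Pi_U)+Q$ and $\norm{A_w^\top(I-\Pi_U)}_{\op}\leq\eta$. This proves~\eqref{eq:local-loss}.

Let $N=\Pi_UM_t[f]\Pi_U$, and let $\widehat N$ be the estimate from step~2. Write $\norm\cdot_{(k)}$ for the Euclidean norm of the $k$ largest singular values, which is a unitarily invariant norm. Then $\norm{\widehat N-N}_{(k)}\leq\norm{E_t}_{\Frob}+\eta$. Since $N$ has rank at most $k$, Weyl's inequality for singular values gives $\sigma_j(Q\widehat NQ)=\sigma_{j+k}(\widehat N)\leq\sigma_j(\widehat N-N)$. Therefore
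\[
 \norm{QNQ}_{\Frob}=\norm{QNQ}_{(k)}\leq2\norm{\widehat N-N}_{(k)}\leq2(\norm{E_t}_{\Frob}+\eta).
\]
Because the weights are nonnegative,
\[
 \norm{QNQ}_{\Frob}^2=\sum_{i,j}a_ia_j\inner{Qu_i^{\otimes t}}{Qu_j^{\otimes t}}^2
 \geq\sum_ia_i^2\norm{Qu_i^{\otimes t}}^4 .
\]
Thus $\sum_ia_i^2\lambda_{i,s,t}^2\leq C(\norm{E_t}_{\Frob}^2+\eta^2)$, and~\eqref{eq:budget} gives~\eqref{eq:total-loss}.
\end{proof}

\subsection{Contraction of the weighted distance}

\begin{proposition}[One round]
\label{prop:round}
With probability at least $1-\omega$, we have $\Phi(W')\leq\frac12\Phi(W)+C\ell^{5/2}\zeta$.
\end{proposition}

\begin{proof}
Put $r_i=D(u_i,W)$. Distances do not increase, since $W\subseteq W'$. The atoms with $r_i<\eta$ contribute at most $\eta^3$ to $\Phi(W')^2$, so we consider only the others.

\emph{The relevant degrees.} For $r\in[\eta,1]$, consider independent trials with success probability $r^2$. The number $r^2p_{s,t}(r)$ is the probability that success number $s+1$ occurs at trial $t+1$. This waiting time has mean $(s+1)/r^2$ and variance at most $(s+1)/r^4$. For $1\leq s\leq S$, let
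\[
 I_s(r)=\bigl\{t\geq s:\ |r^2(t+1)-(s+1)|\leq\sqrt{2(s+1)}\bigr\}.
\]
Chebyshev's inequality and the definition give
\begin{equation}
 r^2\sum_{t\in I_s(r)}p_{s,t}(r)\geq\frac12,\qquad
 |I_s(r)|\leq\frac{5\sqrt s}{r^2},\qquad
 \max I_s(r)\leq\frac{4s}{r^2}\leq t_{\max}.
 \label{eq:window}
\end{equation}
Also $\min I_S(r)\geq S/(2r^2)$, because $S\geq16$.

\emph{Lost atoms.} Define $\Lambda_{i,s}=4r_i^2\sum_{t\in I_s(r_i)}\lambda_{i,s,t}$. Cauchy--Schwarz and~\eqref{eq:window} give
\[
 \Lambda_{i,s}^2\leq16r_i^4\Bigl(\sum_{t\in I_s(r_i)}t^{5/2}\Bigr)\sum_tt^{-5/2}\lambda_{i,s,t}^2
 \leq Cs^3r_i^{-3}\sum_tt^{-5/2}\lambda_{i,s,t}^2 .
\]
By~\eqref{eq:total-loss}, $\sum_ia_i^2r_i^3\Lambda_{i,s}^2\leq Cs^3\zeta^2$. Call atom $i$ \emph{lost} if $\sum_{s\leq S}\Lambda_{i,s}>1/4$. Minkowski's inequality yields
\begin{equation}
 \Bigl(\sum_{i\text{ lost}}a_i^2r_i^3\Bigr)^{1/2}\leq C\sum_{s\leq S}s^{3/2}\zeta\leq C\ell^{5/2}\zeta .
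 \label{eq:lost}
\end{equation}

\emph{The other atoms.} Fix an atom $u=u_i$ that is not lost. Let $r=r_i$, and let $w\in W$ be nearest to $u$. The sign of $u$ plays no role here, so write $u=\sqrt{1-r^2}\,w+rv$. Let $y_s$ be the projection of $v^{\otimes s}$ onto $\Loc_{w,s-1}\otimes w^\perp$. Then $y_1=v$ and $y_{s+1}=(\Pi_{\Loc_{w,s}}y_s)\otimes v$, so
\[
 \norm{y_{s+1}}^2=\norm{y_s}^2-\dist(y_s,\Loc_{w,s})^2 .
\]
By~\eqref{eq:lift}, $A_{w,s,t}^\top u^{\otimes t}=\sqrt{p_{s,t}(r)}\,y_s$. The vector $A_{w,s,t}^\top\Pi_{V_{s,t}}u^{\otimes t}$ lies in $\Loc_{w,s}$. Hence~\eqref{eq:local-loss} gives both
\[
 p_{s,t}(r)\dist(y_s,\Loc_{w,s})^2\leq2\lambda_{i,s,t}
 \quad\text{and}\quad
 p_{s,t}(r)\norm{y_s}^2\leq2\norm{\Pi_{V_{s,t}}u^{\otimes t}}^2+4\lambda_{i,s,t}.
\]
Multiply by $r^2$ and sum over $I_s(r)$. The first inequality gives $\dist(y_s,\Loc_{w,s})^2\leq\Lambda_{i,s}$, and so $\norm{y_S}^2\geq1-\sum_{s<S}\Lambda_{i,s}$. The second, at $s=S$, gives
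\[
 2r^2\sum_{t\in I_S(r)}\norm{\Pi_{V_{S,t}}u^{\otimes t}}^2\geq\tfrac12\norm{y_S}^2-\Lambda_{i,S}\geq\tfrac14 .
\]
Thus some $t\geq S/(2r^2)$ has $\norm{\Pi_{V_{S,t}}u^{\otimes t}}^2\geq1/(40\sqrt S)$. One basis vector of $V_{S,t}$ then has squared overlap at least $\theta$ with $u^{\otimes t}$. By Lemma~\ref{lem:decoder}, except with probability $\omega/(2k)$,
\[
 D(u,W')^2\leq\frac{120\,r^2\log(4/\theta)}{S}\leq\frac{r^2}4 .
\]
A union bound over the atoms and~\eqref{eq:lost} finish the proof.
\end{proof}

\begin{corollary}[A long accurate list]
\label{cor:list}
An efficient procedure returns a nonempty list $W$ with $|W|\leq\PP$ such that $\Phi(W)\leq C\ell^{5/2}\zeta$ with probability at least $0.99$.
\end{corollary}

\begin{proof}
Start from any single unit vector, for which $\Phi\leq1$. Run $m=\lceil\log_2(1/\eta)\rceil$ rounds with $\omega=1/(100m)$. Each round adds at most $kt_{\max}^2\lceil4\theta^{-1}\log(2k/\omega)\rceil$ vectors, whatever the current list. So all lists obey one polynomial size bound. Proposition~\ref{prop:round} gives $\Phi(W)\leq\eta+C\ell^{5/2}\zeta$ at the end.
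\end{proof}

\section{Agnostic learning with few units}
\label{sec:learning}

We first fit a wide pilot network on the long list. We use the pilot to choose a short sublist, and then fit again.

\subsection{A convex fit with two units per direction}

\begin{lemma}[Fitting on a list]
\label{lem:fit}
Given a list $Z$ with $|Z|\leq\PP$, an efficient procedure returns a positive network $H$ of weight at most one and width at most $2|Z|$. With probability at least $0.99$,
\[
 \norm{H-f}_2\leq C\bigl(\zeta+\sqrt k\,\Phi(Z)\bigr).
\]
\end{lemma}

\begin{proof}
If $Z$ is empty, return zero; then $\norm f_2\leq\sum_ia_i\leq\sqrt k\,\Phi(Z)$. Otherwise take variables $q_z\in\R^d$ for $z\in Z\cup(-Z)$, subject to $\sum_z\norm{q_z}\leq1$. Put
\[
 G_q(x)=\sum_z(q_z^\top x)\mathbf1_{\{z^\top x>0\}},\qquad
 H_q(x)=\sum_z\relu(q_z^\top x),
\]
and $J(q)=\norm{g-G_q}_2^2+\norm{H_q-G_q}_2^2$. Each $H_q$ has the required weight and width, and $\norm{g-H_q}_2^2\leq2J(q)$. For fixed $x$, the difference $H_q(x)-G_q(x)$ is nonnegative and convex in $q$. Hence the sample loss
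\[
 G_q(X)^2-2\bar YG_q(X)+(H_q(X)-G_q(X))^2
\]
is convex in $q$.

Both $|G_q|$ and $H_q$ are bounded by $\sum_z|q_z^\top x|$, whose $L^4$ norm is at most $2$. By~\eqref{eq:clip}, a clipping level $K\leq\PP$ puts the expected loss within $\eta^2$ of $J(q)-\norm g_2^2$ for all feasible $q$. The subgradients of the loss have second moment at most $C|Z|dK^2$. The feasible set lies in the unit ball, and projection onto it reduces to projecting the block norms onto a simplex. Averaged projected stochastic subgradient descent therefore has expected optimization error at most $C\sqrt{|Z|dK^2/n}$ after $n$ samples~\cite{njls}. By Markov's inequality, $n\leq d\PP$ samples give a point $\widehat q$ with $J(\widehat q)\leq\min J+3\eta^2$, with probability $0.99$.

To bound $\min J$, assign each atom $u_i$ to a nearest $z(i)$, oriented so that their angle $\varphi_i$ is at most $\pi/2$. Take $q_z=\sum_{z(i)=z}a_iu_i$, which is feasible. Then $G_q\leq H_q\leq f$ pointwise. The function $\relu(u_i^\top x)-(u_i^\top x)\mathbf1_{\{z(i)^\top x>0\}}$ equals $|u_i^\top x|$ on two wedges of angle $\varphi_i$ and vanishes elsewhere. As in~\cite{zheng}, polar coordinates give its squared norm as
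\[
 \frac2\pi\int_0^{\varphi_i}\sin^2\varphi\,d\varphi\leq\frac{2\varphi_i^3}{3\pi}\leq\sin^3\varphi_i=D(u_i,Z)^3 .
\]
Consequently
\[
 \norm{H_q-G_q}_2\leq\norm{f-G_q}_2\leq\sum_ia_iD(u_i,Z)^{3/2}\leq\sqrt k\,\Phi(Z).
\]
Thus $\min J\leq C(\zeta^2+k\Phi(Z)^2)$, and we return $H_{\widehat q}$.
\end{proof}

\subsection{Scores with bounded support}

The kernel $\kappa_t(u,w)=(u^\top w)^{2t}=(1-D(u,w)^2)^t$ measures the mass near $w$, but a very heavy atom far from $w$ also contributes to it. We subtract these distant contributions using the pilot. The next lemma shows that a crude pilot suffices.

\begin{lemma}[Transfer of smooth statistics]
\label{lem:transfer}
Let $f_\nu$ be a positive network with $\norm{f_\nu-f}_2\leq\Delta$, and let $t\geq1$ be an integer. Let $F:[0,1]\to\R$ be $C^1$ and piecewise $C^2$, with $|F|\leq b$ and $|xF''(x)|\leq bt$. Then, for every unit vector $w$,
\[
 \Bigl|\int F(D(u,w)^2)\,d(\nu-\mu)(u)\Bigr|\leq Cb\sqrt k\,\Delta\,t^{3/4}.
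\]
\end{lemma}

\begin{proof}
Fix $n\geq1$. By~\eqref{eq:parseval}, for some $n'\in[n,2n)$ the operator $N=M_{n'}[f_\nu-f]$ has $\norm N_{\Frob}\leq C\Delta n^{3/4}$. Its trace is the difference of the total weights, which equals $\sqrt{2\pi}\,\E(f_\nu-f)=O(\Delta)$. It has at most $k$ negative eigenvalues, since $M_{n'}[f_\nu]\succeq0$ and $M_{n'}[f]$ has rank at most $k$. So its trace norm is at most $C\sqrt k\,\Delta n^{3/4}$.

Split each of the first $n$ slots as $\R w\oplus w^\perp$. Let $\Pi_j$ project onto the part where exactly $j$ of these slots lie in $w^\perp$. With $x=D(u,w)^2$, we have $\norm{\Pi_ju^{\otimes n'}}^2=\binom njx^j(1-x)^{n-j}$. Pairing $N$ with $\sum_j\theta_j\Pi_j$ gives, for all real $\theta_j$,
\begin{equation}
 \Bigl|\int\sum_{j=0}^n\theta_j\binom njx^j(1-x)^{n-j}\,d(\nu-\mu)\Bigr|
 \leq C\sqrt k\,\Delta\,n^{3/4}\max_j|\theta_j| .
 \label{eq:bernstein}
\end{equation}

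Let $F_n$ be the Bernstein polynomial with coefficients $\theta_j=F(j/n)$. In the basis of degree $2n$, its $j$th coefficient is $\E F(\xi)$. Here $\xi$ is the marked fraction in a random half of $2n$ items, $j$ of which are marked. This variable has mean $y=j/(2n)$ and variance at most $y/n$. For $y>0$, Taylor's formula gives
\[
 |F(x)-F(y)-F'(y)(x-y)|\leq bt\,\bigl(x\log(x/y)-x+y\bigr)\leq bt\,(x-y)^2/y .
\]
For $y=0$ we have $\xi=0$. Hence all coefficients of $F_{2n}-F_n$ have magnitude at most $bt/n$. Apply~\eqref{eq:bernstein} to each term of the uniformly convergent series $F=F_t+\sum_{n=t,2t,4t,\ldots}(F_{2n}-F_n)$. The claim follows because $\sum_n(t/n)n^{3/4}\leq Ct^{3/4}$.
\end{proof}

Let $W$ be the list from Corollary~\ref{cor:list}, and let $f_\nu$ be the network fitted on $W$ by Lemma~\ref{lem:fit}. Put
\[
 \beta=\frac1{12k^3},\qquad L=\log(1/\beta),\qquad r_t=\sqrt{L/t},
\]
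so that $\kappa_t(u,w)\leq\beta$ whenever $D(u,w)\geq r_t$. Form a set $\mathcal T$ of degrees by drawing one uniform integer from each interval $[2^j,2^{j+1})$ with $3\leq j\leq\lceil\log_2(16L/\eta^2)\rceil$. With probability at least $0.97$,
\begin{equation}
 \Phi(W)\leq C\ell^{5/2}\zeta,\qquad
 \norm{f_\nu-f}_2\leq C\sqrt k\,\ell^{5/2}\zeta,\qquad
 \sum_{t\in\mathcal T}t^{-3/2}\norm{E_t}_{\Frob}^2\leq C\zeta^2 .
 \label{eq:good}
\end{equation}
The last bound follows from~\eqref{eq:budget} and Markov's inequality, since each $t$ is drawn with probability at most $2/t$.

Define $\sat(y)=y$ for $0\leq y\leq\beta$ and $\sat(y)=2\beta-\beta^2/y$ for $y\geq\beta$. This function is $C^1$, and $0\leq\sat(y)\leq\min\{y,2\beta\}$. The \emph{local mass}
\[
 m_t(w)=\sum_ia_i\bigl(\kappa_t(u_i,w)-\sat(\kappa_t(u_i,w))\bigr)
\]
is a sum of nonnegative terms. It is exactly zero if no atom is within $r_t$ of $w$.

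For $t\in\mathcal T$ and $w\in W$, estimate $\inner{M_t[g\chi_W]}{w^{\otimes2t}}$ to accuracy $\eta/\sqrt k$. This is the case $s=0$ of Lemma~\ref{lem:estimate}, and we allow total failure probability $0.01$. Subtract the known number $\int\sat(\kappa_t(u,w))\,d\nu(u)$, and call the result the \emph{score} $\sigma_t(w)$. From now on we assume that~\eqref{eq:good} holds and that these estimates are accurate.

\begin{lemma}[Accuracy of the scores]
\label{lem:score}
There is a number $\tau_0\leq C\ell^{5/2}\zeta/\sqrt k$ such that, for all $t\in\mathcal T$ and $w\in W$,
\[
 \bigl|\sigma_t(w)-m_t(w)-\inner{E_t}{w^{\otimes2t}}\bigr|\leq\tau_0t^{3/4}.
\]
\end{lemma}

\begin{proof}
Up to the estimation error, the expression inside the absolute value is $\int F(D(u,w)^2)\,d(\mu-\nu)$ for $F(x)=\sat((1-x)^t)$. Write $y=(1-x)^t$. We have $t\geq8$ and $tx\leq\log(1/y)\leq4y^{-1/4}$. Therefore
\begin{align*}
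 |xF''(x)|&\leq t^2x\,y^{3/4}\leq4t\sqrt\beta &&\text{if }y<\beta,\\
 |xF''(x)|&\leq2t^2x\,\beta^2y^{-5/4}\leq8t\sqrt\beta &&\text{if }y>\beta.
\end{align*}
Apply Lemma~\ref{lem:transfer} with $b=8\sqrt\beta\leq Ck^{-3/2}$ and $\Delta=C\sqrt k\,\ell^{5/2}\zeta$.
\end{proof}

\subsection{Greedy selection}

For a threshold $\tau>0$, build a set $Z_\tau$ starting from the empty set. Go through $t\in\mathcal T$ in decreasing order, and for each $t$ go through $W$. Add $w$ if $\sigma_t(w)\geq\tau t^{3/4}$ and $D(w,z)>2r_t$ for every $z$ already added.

\begin{lemma}[Size of the selection]
\label{lem:size}
There is a universal constant $C_1$ such that, if $\tau\geq2\tau_0$ and $C_1\zeta^2/\tau^2<k$, then $|Z_\tau|\leq k+C_1\zeta^2/\tau^2$.
\end{lemma}

\begin{proof}
Give a center added at degree $t$ the ball of radius $r_t$ around it. The radii do not decrease during the scan, so these balls are disjoint. At most $k$ of them contain an atom.

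Let $n_t$ count the centers added at degree $t$ whose balls contain no atom. Such a center has $m_t(w)=0$, so $\inner{E_t}{w^{\otimes2t}}\geq\tau t^{3/4}/2$ by Lemma~\ref{lem:score}. The tensors $w^{\otimes2t}$ of two such centers have inner product at most $\beta$. A sum of $n=\min\{n_t,k\}$ of them therefore has squared norm at most $2n$. Pairing this sum with $E_t$ gives $n\leq8\tau^{-2}t^{-3/2}\norm{E_t}_{\Frob}^2$. By~\eqref{eq:good},
\[
 \sum_{t\in\mathcal T}\min\{n_t,k\}\leq C_1\zeta^2/\tau^2<k .
\]
Hence every $n_t$ is below $k$, and the lemma follows.
\end{proof}

\begin{lemma}[Accuracy of the selection]
\label{lem:accuracy}
For every $\tau>0$, we have $\Phi(Z_\tau)^2\leq C\ell^8\zeta^2+C\ell^{3/2}k\tau^2$.
\end{lemma}

\begin{proof}
Put $d_i=D(u_i,Z_\tau)$. The atoms with $d_i<\eta$ contribute at most $\eta^3$. Assign each other atom the smallest $t\in\mathcal T$ with $t\geq16L/d_i^2$. This degree exists and is not the least element of $\mathcal T$. Consecutive degrees have ratio below four, so
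\[
 4r_t\leq d_i\leq8r_t,\qquad\text{and in particular } r_t\leq1/4 .
\]
If $D(u_i,W)>r_t/(16L)$, then $d_i\leq128L\,D(u_i,W)$. Such atoms contribute at most $CL^3\Phi(W)^2\leq C\ell^8\zeta^2$ in total.

Let $J_t$ index the remaining atoms assigned to $t$. For $i\in J_t$, choose $w_i\in W$ within $r_t/(16L)$ of $u_i$. Then $w_i$ is farther than $2r_t$ from every point of $Z_\tau$. It was therefore rejected because of its score: $\sigma_t(w_i)<\tau t^{3/4}$.

For $i,j\in J_t$ we claim that
\begin{equation}
 \kappa_t(u_j,w_i)\geq\tfrac12\kappa_t(w_j,w_i)-\beta .
 \label{eq:kernel}
\end{equation}
Let $x=D(w_j,w_i)$. If $x>r_t$, the right side is negative. Otherwise $D(u_j,w_i)^2\leq x^2+3/(16t)$ and $1-x^2\geq15/16$. The ratio of the two kernels is then at least $(1-1/(5t))^t\geq4/5$, which proves the claim.

Put $\Gamma=\sum_{i\in J_t}a_iw_i^{\otimes2t}$. The kernel is nonnegative, so
\[
 \norm\Gamma^2\geq\sum_{i\in J_t}a_i^2,\qquad
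 \sum_{i\in J_t}a_i\leq\sqrt{|J_t|}\,\norm\Gamma .
\]
In $m_t(w_i)$, keep only the atoms indexed by $J_t$. Then~\eqref{eq:kernel} and $\sat\leq2\beta$ give
\[
 \sum_{i\in J_t}a_im_t(w_i)\geq\tfrac12\norm\Gamma^2-3\beta\Bigl(\sum_{i\in J_t}a_i\Bigr)^2\geq\tfrac14\norm\Gamma^2 .
\]
On the other hand, Lemma~\ref{lem:score} and the bound on the scores give
\[
 \sum_{i\in J_t}a_im_t(w_i)\leq(\tau+\tau_0)t^{3/4}\sqrt{|J_t|}\,\norm\Gamma+\norm{E_t}_{\Frob}\norm\Gamma .
\]
Comparing the two bounds and using $d_i^3\leq512(L/t)^{3/2}$, we obtain
\[
 \sum_{i\in J_t}a_i^2d_i^3\leq CL^{3/2}\bigl((\tau+\tau_0)^2|J_t|+t^{-3/2}\norm{E_t}_{\Frob}^2\bigr).
\]
Sum over $t$, using $\sum_t|J_t|\leq k$, the bound $k\tau_0^2\leq C\ell^5\zeta^2$, and~\eqref{eq:good}.
\end{proof}

\subsection{Threshold selection and the risk bound}

\begin{proof}[Proof of Theorem~\ref{thm:directions}]
Compute the long list, the pilot, and the scores. Try $\tau=2^j\eta/\sqrt k$ for $j=0,1,\ldots$, and return the first set $Z_\tau$ of size at most $k+k/(2\ell^5)$. The estimates are averages of clipped variables, so the scores are always at most $d\PP$. The set $Z_\tau$ is empty once $\tau$ exceeds them. The search therefore ends after logarithmically many steps on every outcome.

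With probability at least $0.96$, the bounds~\eqref{eq:good} hold and the scores are accurate. Lemma~\ref{lem:size} then shows that the search stops at some $\tau\leq C\ell^{5/2}\zeta/\sqrt k$. Lemma~\ref{lem:accuracy} gives $\Phi(Z_\tau)^2\leq C\ell^8\zeta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a comparator $f$ attaining $\Ak$, and set $\eta=c\sqrt{\eps/(k\ell^8)}$ for a small constant $c$. Apply Lemma~\ref{lem:fit} to the set from Theorem~\ref{thm:directions}. The resulting network always has weight at most one and width at most $2k+k/\ell^5$. With probability at least $0.9$,
\[
 \norm{g-H}_2^2\leq Ck\ell^8\zeta^2\leq Ck\ell^8\Ak+\eps/2 .
\]
Repeat the whole procedure $\lceil\log(2/\delta)\rceil$ times, so that some run succeeds with probability at least $1-\delta/2$.

For each output $H$, estimate $\E[H^2-2YH]=\mathcal R(H)-\E Y^2$ to accuracy $\eps/4$, and return the output with the smallest estimate. Since $\norm H_4\leq2$, inequality~\eqref{eq:clip} allows us to clip $Y$ at a level $K\leq\PP$. The clipped statistic has variance at most $\PP$. Median-of-means estimation with $\PP\log(2/\delta)$ fresh samples makes all estimates accurate with probability $1-\delta/2$. This proves the risk bound and the complexity bounds.
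\end{proof}

\begin{remark}[Width $2k$]
\label{rem:2k}
One may instead continue the threshold search until $|Z_\tau|\leq k$. By Lemma~\ref{lem:size}, it stops at some $\tau\leq C\zeta$. Lemmas~\ref{lem:accuracy} and~\ref{lem:fit} then give width at most $2k$ with factor $Ck^2\ell^{3/2}$.
\end{remark}

\section{Hardness of sublinear approximation factors}
\label{sec:hardness}

Fix a 3-CNF formula, and let $n\geq3$ be its total number of variables and clauses. Fix an even integer $T\geq2$.

\subsection{An encoding with computable low-order moments}

All bits in this subsection are elements of $\mathbb F_2$. Put $s=4T^2$ and $m=(s+1)^2$. Write each variable as a sum of $s$ new bits, called its \emph{shares}. A clause is satisfied exactly when a product of at most three affine forms in the shares vanishes. Expand this product into at most $(s+1)^3\leq m^2$ monomials, each involving at most three shares.

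For each clause take a separate $m\times m$ grid graph. Label distinct vertices with the monomials, and label the other vertices with zero. Introduce one bit for each edge. The \emph{check} at a vertex requires the incident edge bits to sum to its label. Each check involves at most seven bits. A string of shares and edge bits is \emph{valid} if it passes every check.

\begin{lemma}[Simulating small parities]
\label{lem:encoding}
The shares of every valid string sum to a satisfying assignment. If the formula is satisfiable, there is a distribution on valid strings $(b_j)$ with the following property. For every set $J$ of at most $T$ positions, $\E(-1)^{\sum_{j\in J}b_j}$ can be computed from the formula and $J$ alone, in time $2^{O(T^2)}\poly(n)$.
\end{lemma}

\begin{proof}
Adding all checks of one grid cancels the edge bits, so its labels sum to zero and the clause is satisfied. Conversely, the grid is connected. Whenever its labels sum to zero, the valid edge bits therefore form a coset of its cycle space.

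Fix a satisfying assignment. Draw uniform shares of it, and then draw the edge bits of each grid independently and uniformly from their coset. Let $F$ be the set of edges of one grid that lie in $J$. The orthogonal complement of the cycle space is the space of cuts. If $F$ is not a cut, its parity is uniform given the shares and the other grids, and the expectation is zero.

Suppose that $F$ is a cut, possibly empty, in every grid. Its parity equals the sum of the labels on either side. Call a row or column intact if it contains no edge of $F$. Since $|F|<m$, there are both an intact row and an intact column. The union of all intact rows and columns is connected by edges outside $F$, so it lies on one side of the cut. The other side has at most $|F|^2$ vertices, and it can be found in polynomial time.

Summing over the grids expresses $\sum_{j\in J}b_j$ as an explicit polynomial in at most $3T^2+T<s$ shares. Any set of fewer than $s$ shares is uniformly distributed, whatever the assignment. The expectation can thus be computed by enumeration.
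\end{proof}

\subsection{The learning instance}

Let $d_0$ be one plus the length of the string, and let $d=d_0^2$. Then $d_0\geq sn$ and $d=O(n^2T^{16})$, and there are at most $d$ checks. For a satisfiable formula, let $\mu$ be the law of the unit vector
\[
 u=d^{-1/2}\bigl(1,(-1)^{b_1},\ldots,(-1)^{b_{d_0-1}},\xi_1,\ldots,\xi_{d-d_0}\bigr).
\]
Here $(b_j)$ has the law from Lemma~\ref{lem:encoding}, and the $\xi_j$ are independent uniform signs. Coordinates are numbered from zero. Let $g$ be the Hermite truncation of $f_\mu$ at degree $T$:
\[
 g(x)=\sum_{q\leq T}\frac{c_q}{\sqrt{q!}}\inner{\E_\mu u^{\otimes q}}{\mathsf H_q(x)}.
\]
By Lemma~\ref{lem:encoding}, this polynomial can be written down in time $2^{O(T^2)}d^{O(T)}$ without knowing an assignment. We use the labels $Y=g(X)$, which satisfy $\E Y^2\leq1/2$.

\begin{lemma}[The labels are close to the class]
\label{lem:close}
If the formula is satisfiable and $k=n^T$, then $\norm{g-f_\mu}_2^2\leq1/(2k)$ and $\Ak\leq2/k$.
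\end{lemma}

\begin{proof}
Let $u,u'$ be independent with law $\mu$. The first $d_0$ coordinates contribute at most $1/d_0$ to $|u^\top u'|$. By Khintchine's inequality, the others contribute at most $\sqrt{Td}/d=\sqrt T/d_0$ in $L^T$ norm. Hence
\[
 \norm{g-f_\mu}_2^2=\sum_{q>T}c_q^2\,\E(u^\top u')^q
 \leq\frac12\Bigl(\frac{1+\sqrt T}{d_0}\Bigr)^T\leq\frac1{2n^T}.
\]
Next we use Maurey's sampling argument~\cite{pisier}. The average of $k$ units with independent directions drawn from $\mu$ belongs to $\Fk$. Its expected squared distance from $f_\mu$ is at most $1/(2k)$. The triangle inequality gives $\Ak\leq2/k$.
\end{proof}

\subsection{Extracting an assignment from a positive network}

\begin{lemma}[Extraction]
\label{lem:extract}
There is a universal constant $c_*\in(0,1)$ with the following property. Suppose that the formula is satisfiable and that $f_\nu$ is a positive network with $\norm{f_\nu-f_\mu}_2\leq c_*d^{-9}$. Then, for some $v$ in the support of $\nu$, the signs of $v_0v_1,\ldots,v_0v_{d_0-1}$ encode a valid string.
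\end{lemma}

\begin{proof}
For each check $e$, take the multilinear polynomial in its sign variables that is zero when the check passes and one when it fails. It has at most $2^7$ coefficients, all in $[-1,1]$. Multiply its monomials by powers of $v_0$ to obtain a form $q_e$ of degree eight. The form
\[
 p(v)=\sum_{j=0}^{d-1}(v_j^2-v_0^2)^8+\sum_eq_e(v)^2
\]
has degree $16$, is nonnegative, and vanishes on the support of $\mu$. The absolute values of its coefficients sum to $O(d)$. So $p(v)=\inner P{v^{\otimes16}}$ for a tensor $P$ with $\norm P_{\Frob}\leq Cd$. By~\eqref{eq:parseval},
\[
 \int p\,d\nu=\inner P{M_8[f_\nu-f_\mu]}\leq Cc_*d^{-8}.
\]
The weight of $\nu$ is $\sqrt{2\pi}\,\E f_\nu\geq1-\sqrt{2\pi}\,c_*\geq1/2$. Since $\nu$ is nonnegative, some $v$ in its support has $p(v)\leq Cc_*d^{-8}$.

Put $y=\pm\sqrt d\,v$, with the sign chosen so that $y_0\geq0$. Then $p(y)\leq Cc_*$. Each $y_j^2$ is within $(Cc_*)^{1/8}$ of $y_0^2$, and the average of the $y_j^2$ is one. So each $y_j$ is within $2(Cc_*)^{1/8}$ of its sign. Each $q_e$ depends on at most eight coordinates and has a universal Lipschitz constant on $[-2,2]^8$. Also $|q_e(y)|\leq\sqrt{Cc_*}$. For small $c_*$ it follows that $|q_e(\operatorname{sign}y)|<1$, so every check passes.
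\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a formula, compute $g$ as above. This computation is well defined even if the formula is unsatisfiable. Run the learner, for its stated time bound, on examples $(X,g(X))$ with
\[
 k=n^T,\qquad \eps=c_*^2d^{-18}/16 .
\]
The polynomial $g$ is explicit, so these examples can be generated to any required precision. Decode an assignment from each direction of the output $H$, and accept if one of them satisfies the formula. An unsatisfiable formula is never accepted. The total time is $2^{O(T^2)}(nT)^{O(T)}$.

Suppose that the formula is satisfiable and that the learner's factor obeys
\begin{equation}
 \alpha/k\leq\eps .
 \label{eq:gap}
\end{equation}
Lemma~\ref{lem:close} gives $\norm{g-f_\mu}_2^2\leq\eps$. It also gives $\norm{H-g}_2^2\leq\alpha\Ak+\eps\leq3\eps$ with probability at least $2/3$. In that case $\norm{H-f_\mu}_2\leq4\sqrt\eps=c_*d^{-9}$, and we accept by Lemma~\ref{lem:extract}. It remains to choose $T$ so that~\eqref{eq:gap} holds for large formulas.

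For (a), take a constant even $T>38(b+1)/\gamma$. Then $d/\eps=O(n^{38})$, and
\[
 \frac{\alpha}{k\eps}\leq b\,n^{-\gamma T}(d/\eps)^{b+1}\longrightarrow0 .
\]
The running time is polynomial in $n$.

For (b), remove repeated clauses, so that $N\leq n=O(N^3)$, and take $T=2\lceil N^{1/3}\rceil$. Then $d=O(T^{34})$, $\eps^{-1}=O(T^{612})$, and $\log k\geq T$. Hence~\eqref{eq:gap} holds for large $N$ with $b_0=613$. The running time is $2^{O(N^{2/3})}$.
\end{proof}

\section{Discussion}

For positive outputs, the achievable approximation factor is $k$ up to powers of $\log k$. The hidden directions can be recovered with a polylogarithmic loss in a weighted $\ell_2$ sense. Many light directions may nevertheless be missed, and Theorem~\ref{thm:lower} shows that no efficient algorithm can always find positive substitutes for them. The lower bound uses positivity in Lemma~\ref{lem:extract}, and it says nothing about predictors with signed weights.

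We have not determined the correct power of $\log k$. We also do not know whether width exactly $2k$ is compatible with a nearly linear factor; Remark~\ref{rem:2k} gives a nearly quadratic one. The exponent of $k$ in the running time is large. As in~\cite{zheng}, the algorithm is analyzed in exact real arithmetic, and we have not carried out a rounding analysis.

\end{document}
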